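# A short proof of the adaptive optimality of the Bridge criterion

Claude

*Autonomous unpublished manuscript*

**Summary.** The Bridge criterion of Ding, Tarokh and Yang selects regression variables with a harmonic penalty, among the models no larger than the one chosen by Mallows' $C_p$. Their main theorem states that it is consistent when some candidate model is correct, and asymptotically loss and risk efficient when none is. We give a short proof from a deterministic comparison with $C_p$ and one moment bound. The key observation is that the Bridge criterion can overfit only if the model chosen by $C_p$ lowers the residual sum of squares by enough to pay each of two penalties. The only result we quote is Whittle's moment inequality. The proof covers a wider range of tuning parameters than the original theorem, and reaches the best constant in the nonparametric condition.

**Keywords:** Asymptotic efficiency, Bridge criterion, Consistency, Mallows' $C_p$, Variable selection

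## 1. Introduction

Suppose that we observe $y=f+e\in\mathbb R^n$ and wish to estimate the mean vector $f$ by least squares. Each candidate model $\alpha\in\mathcal A$ is a set of $d(\alpha)$ columns of a design matrix, and $P_\alpha$ is the orthogonal projection onto their span. A model is judged by its loss $L(\alpha)=\|f-P_\alpha y\|^2$ or by its risk $R(\alpha)=E\,L(\alpha)$. It is called *correct* if $P_\alpha f=f$, and *wrong* otherwise.

Which classical criterion performs best depends on whether correct models are available. Heavy penalties such as that of BIC (Schwarz, 1978) identify the smallest correct model. Light penalties such as that of $C_p$ (Mallows, 1973) asymptotically attain the smallest loss when all candidates are wrong (Shibata, 1981; Li, 1987). Shao (1997) gives a unified account of the two classes.

Ding et al. (2018a) introduced the Bridge criterion (BC) to obtain both properties in autoregression. Other approaches to this goal are surveyed by Ding et al. (2018b). The regression version of BC appears in the manuscript *Optimal variable selection in regression models* by Ding, Tarokh and Yang, which we cite as DTY. Its main result, Theorem 2, establishes both properties for possibly non-nested candidates.

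The only earlier proof of that theorem known to us is in Section G of the supplement to DTY. It relies on their Propositions 1 and 2 and on expansions quoted from Li and Shao. In the parametric case it has four stages:

1. show that the excess dimension of the $C_p$ model is stochastically bounded;
2. derive a stochastic expansion of BC;
3. use both to exclude the wrong models below the random dimension cap;
4. exclude the correct models in a bounded window of dimensions by a further tail bound.

In the nonparametric case it combines the expansion of BC with an endpoint analysis of the difference between the two penalties.

The purpose of this note is to show that BC needs no stochastic analysis of its own. A deterministic inequality turns overfitting by BC into an unlikely event concerning the $C_p$ model alone. This removes the stochastic boundedness step and the two exclusion arguments built on it. A second deterministic inequality handles underfitting in both the parametric and the nonparametric case.

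Several ingredients come from earlier work. Combining the inequality of Whittle (1960) with a union bound is the method of Li (1987) and Shao (1997), and DTY use it too. The idea that a concave penalty pushes BC up to the $C_p$ dimension is due to Ding, Tarokh and Yang, and Proposition 1(i) below is a deterministic form of the comparison in DTY (87)–(91). Our contribution is the reduction in Proposition 1(ii) and the shorter argument that the two inequalities allow.

Section 2 defines the criterion and states the comparison. Section 3 states the moment bound and the theorem, and Section 4 concludes. Complete proofs are in Appendices A–C.

## 2. The Bridge criterion and its comparison with $C_p$

Let $S(\alpha)=\|y-P_\alpha y\|^2$. Let $\hat\sigma^2\ge0$ be an estimator of the noise variance, and let $\lambda_n>0$ be deterministic. Write $H_d=\sum_{j=1}^d 1/j$, with $H_0=0$, and $x_+=\max(x,0)$.

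The $C_p$ method, called GIC$_2$ in DTY, selects

$$
\hat\gamma\in\arg\min_{\alpha\in\mathcal A}G(\alpha),\qquad
G(\alpha)=S(\alpha)-\|e\|^2+2\hat\sigma^2d(\alpha). \tag{1}
$$

Subtracting $\|e\|^2$ does not change the minimizers. The Bridge criterion selects

$$
\hat\beta\in\arg\min_{\alpha\in\mathcal A:\ d(\alpha)\le d(\hat\gamma)}B(\alpha),\qquad
B(\alpha)=S(\alpha)+\lambda_n\hat\sigma^2H_{d(\alpha)}. \tag{2}
$$

Ties may be broken in any measurable way.

**Proposition 1.** *For every realization of the data and every $\alpha\in\mathcal A$ of dimension $a\le d(\hat\gamma)$, the following hold.*

*(i) If $d(\hat\beta)\le a$, then*

$$
G(\hat\beta)\le G(\alpha)+\hat\sigma^2(\lambda_nH_a-2a)_+ .
$$

*(ii) If $d(\hat\beta)>a$, then*

$$
S(\alpha)-S(\hat\gamma)\ge\hat\sigma^2\max\Bigl\{2\bigl(d(\hat\gamma)-a\bigr),\ \frac{\lambda_n}{a+1}\Bigr\}.
$$

Part (i) bounds the cost of choosing a smaller model, as measured by $C_p$. The intuition for part (ii) is that $\hat\gamma$ fits at least as well as every model that BC is allowed to choose. Any gain in fit that persuades BC to go beyond $\alpha$ is therefore also achieved by $\hat\gamma$. The resulting inequality does not involve $\hat\beta$, so we never need to ask whether an oversized $\hat\beta$ is correct or wrong.

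## 3. Asymptotic performance of BC

### 3.1. Setting and notions of optimality

The vector $f$, the design matrix and the class $\mathcal A$ are non-random. They may depend on $n$, which we usually omit from the notation. The design matrix has full column rank. The noises $e_1,\dots,e_n$ are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2>0$.

Let $\mathcal A^c$ and $\mathcal A^w$ be the sets of correct and wrong candidates, and put

$$
\rho_n=\min_{\alpha\in\mathcal A^w}R(\alpha).
$$

If there is no wrong model, then $\rho_n=\infty$. Empty sums and maxima are zero.

When $\mathcal A^c\neq\emptyset$, let $\alpha^c$ be a correct model of the smallest dimension, and write

$$
d_c=d(\alpha^c),\qquad \mathcal A^+=\mathcal A^c\setminus\{\alpha^c\},\qquad k(\alpha)=d(\alpha)-d_c .
$$

We use the definitions of DTY. A selection $\hat\alpha$ is *$L$-consistent* if it minimizes $L$ over $\mathcal A$ with probability tending to one. It is *asymptotically loss efficient* if $L(\hat\alpha)/\min_{\mathcal A}L\to_p1$. Replacing $L$ by $R$ defines *$R$-consistency* and *asymptotic risk efficiency*.

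The risk is *regular* if every deterministic sequence of candidates $\alpha_n$ with $R(\alpha_n)/\min_{\mathcal A}R\to1$ satisfies $d(\alpha_n)/d(\alpha)\to1$, uniformly over the minimizers $\alpha$ of $R$. We write $d_*$ for the smallest dimension of a minimizer of $R$.

### 3.2. A uniform bound on the noise

We control the noise with the following standard estimate.

**Proposition 2.** *For each $n$, consider finitely many non-random triples $(Q_j,v_j,w_j)$. Here $Q_j$ is an orthogonal projection on $\mathbb R^n$ of rank $k_j$, $v_j\in\mathbb R^n$, and $w_j>0$ satisfies $w_j\ge\|v_j\|^2+\sigma^2k_j$. If $\sum_jw_j^{-m}\to0$ for a fixed $m\ge1$ with $E|e_1|^{4m}<\infty$, then*

$$
\max_j\frac{|e^{\mathrm T}Q_je-\sigma^2k_j|+|v_j^{\mathrm T}e|}{w_j}\to_p0 .
$$

### 3.3. Adaptive optimality

**Theorem 1.** *Suppose that $\hat\sigma^2\to_p\sigma^2$ and that, for a fixed $m\ge1$ with $E|e_1|^{4m}<\infty$,*

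$$
\sum_{\alpha\in\mathcal A^w}R(\alpha)^{-m}\to0. \tag{3}
$$

***Case 1 (parametric).*** *Suppose that, for all large $n$, $\mathcal A^c\ne\emptyset$ and every correct model contains $\alpha^c$. Suppose that*

$$
t_n:=\frac{\lambda_n}{d_c+1}\to\infty,\qquad
\limsup_{n\to\infty}\frac{\sigma^2\lambda_nH_{d_c}}{\rho_n}<1. \tag{4}
$$

*Suppose also that, for a fixed $r\ge1$ with $E|e_1|^{4r}<\infty$,*

$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\sum_{\alpha\in\mathcal A^+:\,k(\alpha)>\ell}k(\alpha)^{-r}=0, \tag{5}
$$

$$
\limsup_{n\to\infty}\sum_{\alpha\in\mathcal A^+:\,k(\alpha)\le\ell}k(\alpha)^{-r}<\infty\quad\text{for each fixed }\ell. \tag{6}
$$

*Then $\mathbb P(\hat\beta=\alpha^c)\to1$, and BC is $L$-consistent and $R$-consistent.*

***Case 2 (nonparametric).*** *Suppose that $R$ is regular and that, for all large $n$, $\mathcal A^c=\emptyset$, $d_*\ge2$ and*

$$
\lambda_n\le\frac{2d_*}{\log d_*}. \tag{7}
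$$

*Then BC is asymptotically loss and risk efficient.*

**Remark 1 (Relation to the original conditions).** Theorem 1 contains Theorem 2 of DTY. Our $L$ and $R$ are $n$ times theirs, and the hypotheses correspond as follows.

- Condition (3) is DTY (13), and the containment of $\alpha^c$ is DTY (8). Their condition (9) need not be assumed.
- The first part of (4) is equivalent to DTY (22), namely $\lambda_n/d_c\to\infty$, when $d_c\ge1$. Our form also makes sense for $d_c=0$.
- DTY (16) reads $\limsup\sigma^2\lambda_nd_c/\rho_n<1$. It implies the second part of (4), since $H_{d_c}\le d_c$.
- Conditions (5) and (6) are DTY (23) and (24), with the undefined term for $\alpha=\alpha^c$ omitted.
- DTY (25) requires $\lambda_n\le qd_*/\log d_*$, where $d_*\ge d_0>1$ and $q<2(d_0-1)/d_0$. This implies $d_*\ge2$ and (7).

### 3.4. Discussion on the range of $\lambda_n$

The harmonic number in (4) matters when the correct model grows. Suppose that $\rho_n$ is of order $n$. The original conditions on $\lambda_n$ then force $d_c=o(n^{1/2})$, whereas (4) can be met whenever $d_c\log d_c=o(n)$.

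The constant 2 in (7) cannot be increased. To see this, fix $q>2$ and $0<\delta<q-2$. Let the design have orthonormal columns $x_1,\dots,x_d$, where $d<n$ and $d\to\infty$, and let $z$ be a unit vector orthogonal to them. Take standard Gaussian noise, $\hat\sigma^2=1$, and

$$
f=\sqrt{(1+\delta)d}\;x_2+\sqrt d\;z .
$$

Let the two candidates be $\alpha_1=\{1\}$ and $\alpha_2=\{1,\dots,d\}$. Their risks are $(2+\delta)d+1$ and $2d$. Thus (3) holds, $R$ is regular, and $d_*=d$. For $\lambda_n=qd/\log d$, estimate (9) of Appendix C gives

$$
B(\alpha_1)-B(\alpha_2)=G(\alpha_1)-G(\alpha_2)+2(d-1)-\lambda_n(H_d-1)=\{\delta+2-q+o_p(1)\}\,d .
$$

Hence BC selects $\alpha_1$ with probability tending to one, although $R(\alpha_1)/R(\alpha_2)\to1+\delta/2$.

## 4. Conclusion

Both optimality properties of BC follow from a comparison with $C_p$ that holds for every data set. Concavity of the penalty limits the cost of underfitting, and the dimension cap transfers any overfitting to the $C_p$ model. Proposition 1 uses no property of least squares, so it remains valid when $S$ is another measure of fit, such as a deviance.

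## References

Ding, J., V. Tarokh, and Y. Yang (DTY). Optimal variable selection in regression models. Manuscript, with web-based supporting materials.

Ding, J., V. Tarokh, and Y. Yang (2018a). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inf. Theory 64*(6), 4024–4043. arXiv:1508.02473.

Ding, J., V. Tarokh, and Y. Yang (2018b). Model selection techniques: an overview. *IEEE Signal Process. Mag. 35*(6), 16–34. arXiv:1810.09583.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*(3), 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*(4), 661–675.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist. 6*(2), 461–464.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*(2), 221–242.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*(1), 45–54.

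Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl. 5*(3), 302–305.

## A. Proof of Proposition 1

Put $b=d(\hat\beta)$. Since $\alpha$ is eligible in (2),

$$
S(\hat\beta)-S(\alpha)\le\lambda_n\hat\sigma^2(H_a-H_b). \tag{8}
$$

(i) If $a=0$, then $\hat\beta=\alpha$ and there is nothing to prove. Otherwise $H_b\ge(b/a)H_a$, because the terms $1/j$ decrease. Hence (8) gives

$$
G(\hat\beta)-G(\alpha)\le\hat\sigma^2\{\lambda_n(H_a-H_b)-2(a-b)\}\le\hat\sigma^2\Bigl(1-\frac ba\Bigr)(\lambda_nH_a-2a).
$$

The claim follows since $0\le1-b/a\le1$.

(ii) The first lower bound restates $G(\hat\gamma)\le G(\alpha)$. For the second, $G(\hat\gamma)\le G(\hat\beta)$ and $b\le d(\hat\gamma)$ imply $S(\hat\gamma)\le S(\hat\beta)$. Then (8) gives

$$
S(\alpha)-S(\hat\gamma)\ge\lambda_n\hat\sigma^2(H_b-H_a)\ge\frac{\lambda_n\hat\sigma^2}{a+1}. \qquad\square
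$$

## B. Proof of Proposition 2

We use Theorem 2 of Whittle (1960) in the following form. Let $e_1,\dots,e_n$ be i.i.d. with mean zero and $E|e_1|^{4m}<\infty$, where $m\ge1$ is real. Then every non-random vector $v$ and symmetric matrix $Q$ satisfy

$$
E|v^{\mathrm T}e|^{2m}\le C\|v\|^{2m},\qquad
E\bigl|e^{\mathrm T}Qe-E(e^{\mathrm T}Qe)\bigr|^{2m}\le C(\operatorname{tr}Q^2)^m,
$$

where $C$ depends only on $m$ and the distribution of $e_1$.

Let $N_j$ be the numerator in the proposition. We have $E(e^{\mathrm T}Q_je)=\sigma^2k_j$ and $\operatorname{tr}Q_j^2=k_j$, so $EN_j^{2m}\le C'w_j^m$ with $C'$ independent of $j$ and $n$. By Markov's inequality, for every $\varepsilon>0$,

$$
\mathbb P\Bigl(\max_jN_j/w_j>\varepsilon\Bigr)\le C'\varepsilon^{-2m}\sum_jw_j^{-m}\to0. \qquad\square
$$

## C. Proof of Theorem 1

Put $v_\alpha=(I-P_\alpha)f$ and $Z_\alpha=e^{\mathrm T}P_\alpha e-\sigma^2d(\alpha)$. Expanding the squares gives

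$$
\begin{aligned}
R(\alpha)&=\|v_\alpha\|^2+\sigma^2d(\alpha),\\
L(\alpha)&=R(\alpha)+Z_\alpha,\\
G(\alpha)&=R(\alpha)-Z_\alpha+2v_\alpha^{\mathrm T}e+2(\hat\sigma^2-\sigma^2)d(\alpha).
\end{aligned}
$$

By (3), Proposition 2 applies to the triples $(P_\alpha,v_\alpha,R(\alpha))$ with $\alpha\in\mathcal A^w$. Since $\hat\sigma^2\to_p\sigma^2$ and $\sigma^2d(\alpha)\le R(\alpha)$, we obtain

$$
\max_{\alpha\in\mathcal A^w}\Bigl|\frac{L(\alpha)}{R(\alpha)}-1\Bigr|\to_p0,\qquad
\max_{\alpha\in\mathcal A^w}\Bigl|\frac{G(\alpha)}{R(\alpha)}-1\Bigr|\to_p0. \tag{9}
$$

### Consistency in Case 1

*Step 1: two events.* We claim that, with probability tending to one,

$$
G(\alpha)>\hat\sigma^2\lambda_nH_{d_c}\qquad\text{for all }\alpha\in\mathcal A^w, \tag{10}
$$

$$
S(\alpha^c)-S(\alpha)<\hat\sigma^2u_\alpha\qquad\text{for all }\alpha\in\mathcal A^+, \tag{11}
$$

where $u_\alpha=\max\{2k(\alpha),t_n\}$.

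Claim (10) follows from (9), the second part of (4), and $\hat\sigma^2\to_p\sigma^2$. For (11), note that for every $\ell\ge1$, with all sums taken over $\mathcal A^+$,

$$
\sum u_\alpha^{-r}\le\Bigl(\frac{\ell}{t_n}\Bigr)^r\sum_{k(\alpha)\le\ell}k(\alpha)^{-r}+\sum_{k(\alpha)>\ell}k(\alpha)^{-r}.
$$

Let $n\to\infty$ and then $\ell\to\infty$. By (4)–(6), the left side tends to zero.

For $\alpha\in\mathcal A^+$, the matrix $Q_\alpha=P_\alpha-P_{\alpha^c}$ is an orthogonal projection of rank $k(\alpha)\le u_\alpha/2$. Proposition 2 for the triples $(Q_\alpha,0,\sigma^2u_\alpha)$ therefore gives, uniformly on $\mathcal A^+$,

$$
S(\alpha^c)-S(\alpha)=e^{\mathrm T}Q_\alpha e\le\{\sigma^2/2+o_p(1)\}\,u_\alpha .
$$

This proves (11).

*Step 2: on these events, $\hat\beta=\alpha^c$.* We have

$$
d_c\le(d_c+1)H_{d_c}=\lambda_nH_{d_c}/t_n, \tag{12}
$$

so $2d_c\le\lambda_nH_{d_c}$ for large $n$. Since $S(\alpha^c)\le\|e\|^2$,

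$$
G(\hat\gamma)\le G(\alpha^c)\le2\hat\sigma^2d_c\le\hat\sigma^2\lambda_nH_{d_c}.
$$

By (10), $\hat\gamma$ is correct. Thus $d_c\le d(\hat\gamma)$, and Proposition 1 applies with $\alpha=\alpha^c$.

If $d(\hat\beta)>d_c$, then $\hat\gamma\in\mathcal A^+$, and part (ii) contradicts (11). Hence $d(\hat\beta)\le d_c$, and part (i) gives

$$
G(\hat\beta)\le2\hat\sigma^2d_c+\hat\sigma^2(\lambda_nH_{d_c}-2d_c)=\hat\sigma^2\lambda_nH_{d_c}.
$$

By (10) again, $\hat\beta$ is correct. It contains $\alpha^c$ and has dimension at most $d_c$, so $\hat\beta=\alpha^c$.

*Step 3: $\alpha^c$ is optimal.* Every correct model satisfies $L(\alpha)=\|P_\alpha e\|^2\ge L(\alpha^c)$, and hence $R(\alpha)\ge R(\alpha^c)$. By (12) and (4),

$$
E\,L(\alpha^c)=R(\alpha^c)=\sigma^2d_c=o(\rho_n),
$$

so $L(\alpha^c)=o_p(\rho_n)$ by Markov's inequality. All wrong models have risk at least $\rho_n$ and, by (9), loss at least $\{1-o_p(1)\}\rho_n$ uniformly. Thus $\alpha^c$ minimizes $R$ for large $n$, and minimizes $L$ with probability tending to one. This proves Case 1.

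### Efficiency in Case 2

All models are now wrong, so $\rho_n=\min_{\mathcal A}R\ge\sigma^2d_*$, and $\rho_n\to\infty$ by (3). Since $\hat\gamma$ minimizes $G$, (9) gives

$$
\frac{G(\hat\gamma)}{\rho_n}\to_p1,\qquad
\frac{R(\hat\gamma)}{\rho_n}\to_p1,\qquad
\frac{\min_{\mathcal A}L}{\rho_n}\to_p1. \tag{13}
$$

Write $D=d(\hat\gamma)$. Choose a deterministic sequence $\varepsilon_n\downarrow0$ such that $\hat\gamma$ lies in the non-random set $\{\alpha:R(\alpha)\le(1+\varepsilon_n)\rho_n\}$ with probability tending to one. Applying regularity to a member of this set whose dimension is farthest from $d_*$ shows that $D/d_*\to_p1$.

In particular $D\ge1$ with probability tending to one, and then $H_D\le1+\log D\le\log d_*+D/d_*$. By (7),

$$
(\lambda_nH_D-2D)_+\le2|d_*-D|+\frac{2D}{\log d_*}=o_p(d_*)+\frac{2d_*}{\log d_*}=o_p(\rho_n).
$$

The last equality uses $\sigma^2d_*\le\rho_n\to\infty$. Indeed, $d_*/\log d_*$ is at most $\rho_n^{1/2}/\log2$ if $d_*\le\rho_n^{1/2}$, and at most $2d_*/\log\rho_n$ otherwise.

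Proposition 1(i) with $\alpha=\hat\gamma$ now gives

$$
G(\hat\gamma)\le G(\hat\beta)\le G(\hat\gamma)+o_p(\rho_n).
$$

Hence $G(\hat\beta)/\rho_n\to_p1$. By (9) and (13), $R(\hat\beta)/\min_{\mathcal A}R\to_p1$ and $L(\hat\beta)/\min_{\mathcal A}L\to_p1$. $\square$
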